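# On the Least Order of Riccati Equations for Optimal Control of Discrete-Time Complex-Valued Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear quadratic regulation (LQR) problem for a discrete-time complex-valued linear system with $n$ states leads to a normal Riccati equation of order $2n$. Zhou showed that order $n$ is enough for antilinear systems. We determine how far these orders can be lowered by finite procedures that use arithmetic, radicals, Hermitian eigenvalue problems of any size, and any number of normal Riccati equations. Let $N=n$ for antilinear systems, $N=2n$ for general complex-valued systems, and $N=n+\ell$ for real systems with a one step state delay of rank $\ell$. For almost all data, the least order depends only on $N$ and on the number $r$ of real optimal closed-loop modes. It is $0$ if $N\le4$ or $r=N$. In the remaining cases it is $N/2$ if $r=0$, it is $3$ if $(N,r)$ is $(5,3)$ or $(6,4)$, and it is $N$ otherwise. Below this order, procedures of bounded length cannot even approximate the optimal gain arbitrarily well on an open set of such data. Antilinear examples with integer data that need order $n$ are given for every $n\ge5$.

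## 1 Introduction

In a complex-valued linear system, the next state is a linear function of the state, the input and their conjugates [15]. The system is called antilinear if only the conjugates appear. Wu, Qian, Liu and Sreeram [14] treated the LQR problem for antilinear systems by an anti-Riccati equation. Zhou [15, 16] solved the general problem by a bimatrix Riccati equation, which amounts to a normal (that is, standard) Riccati equation of order $2n$.

One of the main results of [16] is that, for antilinear systems, this equation can be replaced by a complex normal Riccati equation of order $n$. Lin and Chiang [11] obtained such a transformation for a closely related equation, and Chiang and Fan [5] extended it to indefinite weights. The order is $n$ in all these works. A Riccati equation can be deflated further when its closed-loop matrix is singular [12], but this is a nongeneric situation. We know of no lower bound showing where such reductions must stop.

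In this paper we find the least order for almost all data, within a class of finite procedures that contains the transformations of [5, 11, 16]. In the worst case, order $n$ is necessary for antilinear systems with $n\ge5$, and order $2n$ is necessary for general systems with $n\ge3$. On the other hand, both orders can be halved on a nonempty open set of data (for antilinear systems, when $n$ is even), namely where the optimal modes are distinct and none is real. We also show that every solvable antilinear LQR problem reduces to a single *real* Riccati equation of order $n$. The time-delay systems considered in [16] are covered by the same theorem.

Galois theory was used to exclude exact algorithms by Bajaj [2], and by Bannister et al. [3], who allow roots of polynomials of bounded degree. An algebraic treatment of spectral factorization is given in [1]. A degree argument of this kind gives only the bound $N/2$ here, because a complex Riccati equation of order $d$ factors a polynomial of degree $2d$. The missing factor of two comes from the fact that this polynomial has no real root. Reality obstructions go back to the casus irreducibilis (see [8]), and the treatment of approximation by infinitesimal parameters is borrowed from border complexity [4].

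**Notation**: The symbols $A^{\#}$, $A^{\mathrm T}$ and $A^{\mathrm H}$ stand for the conjugate, transpose and conjugate transpose, and $\mathrm j^2=-1$. A bimatrix acts by $\{A_1,A_2\}x=A_1x+A_2^{\#}x^{\#}$. For a polynomial vector $p$, we write $p^{\#}$ for conjugation of the coefficients and $p^\sim(z)=p^{\#}(1/z)^{\mathrm T}$. The symmetric and alternating groups are $\mathrm{Sym}(N)$ and $\mathrm{Alt}(N)$. The last term of the derived series of a finite group $H$ is $H^\infty$. It is perfect and characteristic, and the map $H\mapsto H^\infty$ preserves inclusions and surjections.

## 2 Optimal Control and the Order of Riccati Equations

### 2.1 A Brief Review of the Normal Riccati Equation

A normal Riccati equation of order $d$ is
$$P=Q+A^{\mathrm H}PA-A^{\mathrm H}PB(R+B^{\mathrm H}PB)^{-1}B^{\mathrm H}PA, \tag{1}$$
where $A\in\mathbf C^{d\times d}$, the weights $Q,R$ are Hermitian, and $R$ is nonsingular. Put $S=BR^{-1}B^{\mathrm H}$. A Hermitian solution is stabilizing if $A_c=(I+SP)^{-1}A$ is Schur stable. Define
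$$\pi(z)=\det\begin{bmatrix}zI-A&-S\\ Q&z^{-1}I-A^{\mathrm H}\end{bmatrix},\quad \mathcal L=\begin{bmatrix}I&S\\0&A^{\mathrm H}\end{bmatrix},\quad \mathcal M=\begin{bmatrix}A&0\\-Q&I\end{bmatrix}. \tag{2}$$
For a single input, a Schur complement gives
$$\pi=a^\sim a+R^{-1}b^\sim Qb,\qquad a=\det(zI-A),\quad b=\mathrm{adj}(zI-A)B. \tag{3}$$

The next lemma is a form of the classical invariant subspace method [9].

**Lemma 1.** *Let $P$ be a stabilizing solution of (1), and put*
$$\chi(z)=\det(zI-A_c),\qquad \psi(s)=\frac{(s+\mathrm j)^d}{\chi(1)}\,\chi\!\left(\frac{s-\mathrm j}{s+\mathrm j}\right). \tag{4}$$
*Then $\pi=\det(I+SP)\chi^\sim\chi$. The matrix $\mathcal T=\mathrm j(\mathcal L-\mathcal M)^{-1}(\mathcal L+\mathcal M)$ has characteristic polynomial $\psi\psi^{\#}$, which is real and has no real root. Moreover, $P$ is the unique solution of the linear equation*
$$\psi(\mathcal T)\begin{bmatrix}I\\P\end{bmatrix}=0. \tag{5}$$

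*Proof.* From $A=(I+SP)A_c$ and $P=Q+A^{\mathrm H}PA_c$ we get
$$(z\mathcal L-\mathcal M)\begin{bmatrix}I&0\\P&I\end{bmatrix}=\begin{bmatrix}I+SP&0\\A^{\mathrm H}P&I\end{bmatrix}\begin{bmatrix}zI-A_c&z(I+SP)^{-1}S\\0&zA_c^{\mathrm H}-I\end{bmatrix}.$$
Taking determinants proves the first claim and shows that $\mathcal L-\mathcal M$ is nonsingular.

The same identity shows that similarity by $\left[\begin{smallmatrix}I&0\\P&I\end{smallmatrix}\right]$ makes $\mathcal T$ block upper triangular, with diagonal blocks $C=\mathrm j(I-A_c)^{-1}(I+A_c)$ and $C^{\mathrm H}$. The characteristic polynomial of $C$ is $\psi$, whose roots lie in the open upper half-plane. Thus $\psi(C)=0$ and $\psi(C^{\mathrm H})$ is nonsingular, which gives the other claims. ∎

### 2.2 System Descriptions

We consider three classes of stabilizable systems, each with a fixed number of states and a fixed positive number of inputs. In each case the cost is the infinite sum of positive definite Hermitian forms in the current state and the input. To each class we attach an integer $N$, a monic real polynomial $\chi$ of degree $N$, and a Laurent polynomial $\pi$.

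**(G) General complex-valued systems,** $x(k+1)=\{A_1,A_2\}x(k)+\{B_1,B_2\}u(k)$. Separating real and imaginary parts gives a real LQR problem of order $N=2n$. Every real pair $(A,B)$ of even dimensions arises in this way [15]. We take $\pi$ and $\chi$ from this real problem.

**(A) Antilinear systems,** $x(k+1)=A_2^{\#}x^{\#}(k)+B_2^{\#}u^{\#}(k)$. By [16, Theorem 2], the optimal control has the form $u=K_1x$. Put
$$F=A_2+B_2K_1,\qquad \chi(z)=\det(zI-F^{\#}F),\qquad N=n.$$
The real closed-loop matrix is similar to $\left[\begin{smallmatrix}0&F^{\#}\\F&0\end{smallmatrix}\right]$, whose characteristic polynomial is $\chi(z^2)$. Hence $\chi$ is real. By Lemma 1, the determinant (2) of the real problem is even in $z$, and we write it as $\pi(z^2)$.

**(D) Real time-delay systems,** $\xi(k+1)=A_0\xi(k)+A_{\mathrm d}\xi(k-1)+Gv(k)$, with weights $Q_0$ and $R$. Here $A_{\mathrm d}=UV$ is a full rank factorization of rank $\ell$, where $0\le\ell\le n$. We take $\pi$ and $\chi$ from the detectable augmented problem of order $N=n+\ell$,
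$$A=\begin{bmatrix}A_0&U\\V&0\end{bmatrix},\qquad B=\begin{bmatrix}G\\0\end{bmatrix},\qquad Q=\begin{bmatrix}Q_0&0\\0&0\end{bmatrix}.$$
The case $\ell=0$ is the ordinary real LQR problem.

The *data* $X$ are the free real coordinates of the coefficient and weighting matrices, with $U,V$ used in class (D). Data satisfying the above assumptions are called *admissible*, and they form an open set. The coefficients of $\pi$ are rational functions of $X$ over $\mathbf Q$, defined whenever $R$ is nonsingular. For admissible data,
$$\pi(z)=\kappa\chi(z)\chi(1/z),\qquad\kappa>0. \tag{6}$$
By Lemma 1, the optimal gain and $\chi$ can be computed from each other by arithmetic operations.

The roots $\mu_1,\dots,\mu_N$ of $\chi$ are called the *modes*, and $r$ denotes the number of real ones. If the modes are nonzero, then $\pi(z)$ is a constant multiple of $f(2-z-1/z)$, where
$$f(t)=\prod_{i=1}^N(t-t_i),\qquad t_i=2-\mu_i-1/\mu_i. \tag{7}$$
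Since $|\mu_i|<1$, distinct modes give distinct $t_i$, and $t_i$ is real exactly when $\mu_i$ is real. So $r$ can be found from the data by Sturm's test.

### 2.3 Problem Formulation and Solution

**Definition 1.** A *procedure* is a finite decision tree. It starts from $X$, $\mathrm j$ and finitely many real constants, and may branch on the signs of computed real numbers. It may apply the following operations to numbers already computed:

1. arithmetic operations and conjugation;
2. extraction of $k$th roots;
3. computation of the eigenvalues of a Hermitian matrix of any size;
4. computation of the stabilizing solution of an equation (1), when it exists.

Its *order* is the largest order used in operation 4, or $0$ if that operation is not used. Its *length* is the maximum of the number of nodes, the number of constants, the indices $k$ and the matrix sizes.

Singular value decompositions and positive definite square roots of any size are therefore available at order $0$. For $0\le r\le N$ with $N-r$ even, define
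$$\delta(N,r)=\begin{cases}0,&N\le4\ \text{ or }\ r=N,\\ N/2,&N\ge5\ \text{ and }\ r=0,\\ 3,&(N,r)=(5,3)\ \text{ or }\ (6,4),\\ N,&\text{otherwise.}\end{cases}$$
Let $\mathcal X_r$ be the set of admissible data whose modes are distinct and nonzero, with exactly $r$ of them real.

**Theorem 1.** *In each of the classes (G), (A) and (D), the set $\mathcal X_r$ is open and nonempty, and the following statements hold.*

1. *Every $X\in\mathcal X_r$ has a neighborhood on which one procedure, with rational constants and order at most $\delta(N,r)$, returns the optimal gain.*
2. *Let $\mathbf k\subset\mathbf R$ be a countable field. Suppose that the coordinates of $X\in\mathcal X_r$ are algebraically independent over $\mathbf k$, as is true for almost every $X$. Then no procedure with constants in $\mathbf k$ and order less than $\delta(N,r)$ returns the optimal gain at $X$.*
3. *For every nonempty open $\mathcal U\subset\mathcal X_r$ and every $L$, there is an $\varepsilon>0$ with the following property. No procedure of length at most $L$ and order less than $\delta(N,r)$, whatever its real constants, returns the optimal gain to within $\varepsilon$ throughout $\mathcal U$.*

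Item 1 is proved in Section 3, and the rest in Sections 4 and 5. Taking $r=N-4$ and using Proposition 1 below gives the worst case.

**Corollary 1.** *For procedures with rational constants, the maximum over admissible data of the least order is $n$ for antilinear systems with $n\ge5$. It is $2n$ for general complex-valued systems with $n\ge3$, and $n+\ell$ for time-delay systems with $n+\ell\ge5$.*

## 3 Reduction of the Order

### 3.1 A Real Riccati Equation Based Approach

We use the standard link between spectral factorization and Riccati equations in the following form.

**Lemma 2.** *Let $\rho=\sum_{|i|\le d}\rho_iz^i$ be positive on the unit circle. Let $\chi_0$ be the monic Schur stable polynomial of degree $d$ such that $\rho$ is a positive multiple of $\chi_0^\sim\chi_0$. Then $\chi_0$ can be computed by arithmetic operations and one single-input Riccati equation of order $d$ with positive definite weights. This equation is real if $\rho$ is real.*

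*Proof.* Put $w=[1,z,\dots,z^d]^{\mathrm T}$, and consider the Hermitian solutions $W$ of $w^\sim Ww=\rho$. One solution is
$$W_0=\left[\frac{\rho_{k-i}}{d+1-|k-i|}\right]_{i,k=0}^d.$$
A positive definite solution also exists: factor $\rho-\epsilon$ by the Fejér–Riesz theorem for small $\epsilon>0$, and add $\epsilon I/(d+1)$ to the resulting rank one matrix. The solutions of $w^\sim Ww=0$ with entries in $\mathbf Q(\mathrm j)$ are dense among all its solutions. Adding a suitable one to $W_0$ therefore gives a solution $W>0$. If $\rho$ is real, all these matrices can be taken real.

Let $R$ be the last diagonal entry of $W$, and let $R\alpha$ be its last row. Then $W=R\alpha^{\mathrm H}\alpha+\mathrm{diag}(Q,0)$ with $Q>0$. Take the controllable companion pair $(A,B)$ with $a=\alpha w$ and $b=[1,\dots,z^{d-1}]^{\mathrm T}$. By (3), its determinant (2) equals $\rho/R$. By Lemma 1, its optimal closed-loop polynomial is $\chi_0$. ∎

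Applying Lemma 2 to (6), and then solving (5), gives the following result.

**Proposition 1.** *For all admissible data, the optimal gain is obtained by arithmetic operations and one real single-input Riccati equation of order $N$ with positive definite weights.*

For antilinear systems this equation has $n(n+1)/2$ real unknowns, whereas the complex equation in [16] has $n^2$.

### 3.2 A Complex Riccati Equation Based Approach

**Lemma 3.** *Let $h$ be a monic real polynomial of degree $2d$ whose roots are simple and nonreal. Then its roots can be computed by arithmetic operations, conjugation and Riccati equations of order $d$ with positive definite weights.*

*Proof.* The Laurent polynomial
$$\rho(z)=(2-z-1/z)^d\,h\!\left(\mathrm j\frac{1+z}{1-z}\right)$$
is positive on the unit circle, with $\rho(1)=4^d$. Lemma 2, followed by the substitution in (4), gives the factor $q$ of $h$ that has the $d$ roots in the upper half-plane.

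Given one of these roots, choose a disc with center in $\mathbf Q(\mathrm j)$ and rational radius that contains it, while the other roots of $q$ lie outside its closure. After an affine change of variable this is the unit disc. Apply Lemma 2 to $q^\sim q$. The greatest common divisor of $q$ and the resulting $\chi_0$ is the linear factor belonging to the chosen root. The roots in the lower half-plane follow by conjugation. ∎

*Proof of Item 1 of Theorem 1.* It is enough to compute the roots $t_i$ of $f$, since square roots then give the modes. If $N\le4$, radicals suffice. If $r=0$, we use Lemma 3.

Suppose that $r=N$. The power sums $s_k=\sum_it_i^k$ are polynomials in the coefficients of $f$. With the real Vandermonde matrix $Z$ of the $t_i$, we have
$$H_0=[s_{i+k}]_{i,k=0}^{N-1}=Z^{\mathrm T}Z,\qquad H_1=[s_{i+k+1}]_{i,k=0}^{N-1}=Z^{\mathrm T}\mathrm{diag}(t_i)Z.$$
Compute a Cholesky factorization $H_0=T^{\mathrm T}T$. Then $ZT^{-1}$ is orthogonal, so the $t_i$ are the eigenvalues of the symmetric matrix $T^{-\mathrm T}H_1T^{-1}$.

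Suppose next that $(N,r)=(6,4)$. The case $(5,3)$ reduces to this one on replacing $f$ by $tf$, because $f(0)\ne0$. The outer automorphism of $\mathrm{Sym}(6)$ gives a subgroup of index six on whose left cosets $C_1,\dots,C_6$ the group acts faithfully, with each transposition acting without fixed points. Put
$$y_C=\prod_{\sigma\in C}\Big(u_0-\sum_{k=1}^6u_kt_{\sigma(k)}\Big).$$
These are six distinct polynomials in $u$, so we can choose integers $u_k$ for which their values are distinct. The coefficients of $h(y)=\prod_C(y-y_C)$ are symmetric in the $t_i$, and hence are computable from $f$. Conjugation acts on the $t_i$ as a transposition, so it fixes no $y_C$. Lemma 3 therefore computes all $y_C$ at order $3$.

Now choose integers $v_i$ such that the numbers $\eta_\sigma=\sum_iv_iy_{\sigma C_i}$, $\sigma\in\mathrm{Sym}(6)$, are distinct. The polynomials
$$\Theta(y)=\prod_\sigma(y-\eta_\sigma),\qquad\Theta_k(y)=\sum_\sigma t_{\sigma(k)}\frac{\Theta(y)}{y-\eta_\sigma}$$
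have coefficients symmetric in the $t_i$, and $t_k=\Theta_k(\eta_{\mathrm{id}})/\Theta'(\eta_{\mathrm{id}})$.

In all other cases we use Proposition 1. The rational matrices, discs and integers above are subject only to open conditions, so the same choices work in a neighborhood of $X$. ∎

## 4 An Obstruction to Further Reduction

Throughout this section, $N\ge5$.

### 4.1 A Lemma on Permutation Groups

We need the following consequence of [6, Theorem 5.2A]. A proper subgroup of $\mathrm{Alt}(N)$ of index less than $2N$ is the stabilizer of a letter, unless $(N,\text{index})$ is $(5,6)$, $(6,6)$, $(6,10)$ or $(8,15)$.

**Lemma 4.** *Let $\Lambda$ be a permutation group on a finite set $Y$, normalized by an involution $c$ without fixed points. Let $\varphi:\Lambda\to\mathrm{Alt}(N)$ be a surjective homomorphism such that $\varphi(cgc)=\tau\varphi(g)\tau$ for an involution $\tau\in\mathrm{Sym}(N)$. Then $|Y|\ge N$. If $\tau$ fixes a letter, then $|Y|\ge2N$, except possibly when $N\le6$ and $\tau$ is a transposition.*

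*Proof.* The first claim follows from $N!/2>(N-1)!$. For the second, suppose that $|Y|<2N$, that $\tau$ fixes a letter, and that we are not in the excepted case.

*Step 1: reduction to a transitive group.* Call a subgroup *tight* if $\varphi$ maps it onto $\mathrm{Alt}(N)$ and all its proper normal subgroups lie in $\ker\varphi$. Every nontrivial quotient of a tight group maps onto $\mathrm{Alt}(N)$. In particular, a tight group acts trivially on any set with fewer than $N$ elements.

Every subgroup mapping onto $\mathrm{Alt}(N)$ contains a tight one. Indeed, its normal subgroups not contained in $\ker\varphi$ map onto the simple group $\mathrm{Alt}(N)$. The intersection of two of them contains their commutator, and so also maps onto $\mathrm{Alt}(N)$. Hence there is a smallest one, and we pass to it and repeat. Applied to $\Lambda$, this construction preserves invariance under $c$.

We may thus assume that $\Lambda$ is tight. Each nontrivial orbit has at least $N$ points, so there is exactly one, and $c$ preserves it. Replace $Y$ by this orbit. Now $\Lambda$ is faithful and transitive, and $|Y|$ is even.

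*Step 2: the kernel $\Lambda_0$ of $\varphi$ is trivial.* Suppose that it is not. Its orbits have a common size of at least two, so there are fewer than $N$ of them. Hence $\Lambda$ preserves each of them, and $\Lambda_0$ is transitive. Since $|Y|$ is even, a Sylow $2$-subgroup $\Sigma$ of $\Lambda_0$ has no fixed point.

By the Frattini argument, the normalizer of $\Sigma$ in $\Lambda$ maps onto $\mathrm{Alt}(N)$. Let $\Lambda_1$ be a tight subgroup of this normalizer. There are fewer than $N$ orbits of $\Sigma$, so $\Lambda_1$ preserves each of them. It acts nontrivially on one of them, say $O$.

Let $\Omega\cong\mathbf F_2^e$, $e\ge1$, consist of the central elements of order at most two in the group induced by $\Sigma$ on $O$. This group acts freely on $O$ and is normalized by $\Lambda_1$. As before, $\Lambda_1$ preserves each $\Omega$-orbit and acts nontrivially on one. That orbit has $2^e<2N$ points, and $\Lambda_1$ acts on it by affine maps. The linear parts are not all trivial, because a tight group has no nontrivial abelian quotient. Therefore $N!/2$ divides $|\mathrm{GL}_e(\mathbf F_2)|$.

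For $e\le3$ this order is not divisible by $5$. For $e\ge4$ we have $N\ge2^{e-1}+1\ge9$, and so
$$N!/2\ge4^{N-1}\ge2^{2^e}\ge2^{e^2}>|\mathrm{GL}_e(\mathbf F_2)|.$$
Both cases are impossible.

*Step 3: the involution $c$ has a fixed point.* Identify $\Lambda$ with $\mathrm{Alt}(N)$. The stabilizers $\Lambda_y$ have even index less than $2N$. They are maximal, since no proper subgroup has index less than $N$, and hence they are self-normalizing. So distinct points have distinct stabilizers.

If the $\Lambda_y$ are the stabilizers of letters, then $\tau$ normalizes one of them. Otherwise $N\le6$, and they have order $10$, $60$ or $36$. In this case $\tau$ is a product of two transpositions. All involutions of $\mathrm{Alt}(N)$ are conjugate for $N=5,6$, so $\tau$ belongs to some $\Lambda_y$. In either case $\Lambda_{cy}=c\Lambda_yc=\Lambda_y$ for some $y$. Thus $cy=y$, a contradiction. ∎

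### 4.2 The Fields Generated by a Procedure

Let $\mathbb K'/\mathbb K$ be a finite Galois extension of conjugation-invariant subfields of $\mathbf C$. Complex conjugation $c$ acts on its Galois group by $g\mapsto cgc$.

**Definition 2.** The extension $\mathbb K'/\mathbb K$ is a *$d$-step* if its Galois group is a $c$-equivariant quotient of a finite group $\Lambda$ with an action of $c$, where one of the following holds:

- (a) $\Lambda$ is solvable;
- (b) $c$ acts trivially on $\Lambda$;
- (c) $\Lambda$ is a permutation group on at most $2d$ points, and $c$ acts as conjugation by an involution without fixed points.

**Lemma 5.** *The numbers computed at $X$ by a procedure of order at most $d$ with constants in $\mathbf k$ lie in a finite tower of $d$-steps over $\mathbf k(X,\mathrm j)$.*

*Proof.* Operation 1 does not enlarge the current field. For each other operation, adjoin all roots of a real polynomial $h$ over that field, and let $\Lambda$ be the Galois group.

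For a $k$th root of $\alpha$, take $h=(s^k-\alpha)(s^k-\alpha^{\#})$, which gives (a). For a Hermitian matrix, take its characteristic polynomial. Conjugation fixes every root, which gives (b). For a Riccati equation, take the characteristic polynomial of $\mathcal T$. By Lemma 1 this gives (c), and the new field contains the coefficients of $\psi$ and hence the entries of $P$. ∎

Let $\mathbb F\subset\mathbf R$ be a field containing the coefficients of $\pi$. Let $\mathbb E$ be the splitting field of $z^N\pi$ over $\mathbb F$, and put $\Gamma=\mathrm{Gal}(\mathbb E/\mathbb F)^\infty$.

**Definition 3.** We call $\pi$ *nondegenerate over $\mathbb F$* if it has $2N$ distinct nonzero roots, $\Gamma$ is transitive on them, and $\Gamma$ induces $\mathrm{Alt}(N)$ on the pairs $\{\mu,1/\mu\}$.

**Proposition 2.** *Let $X\in\mathcal X_r$, let $\pi$ be nondegenerate over $\mathbb F=\mathbf k(X)$, and let $0\le d<\delta(N,r)$. Then no finite tower of $d$-steps over $\mathbb F(\mathrm j)$ contains all entries of the optimal gain.*

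*Proof.* We claim that every field $\mathbb K$ of the tower satisfies $\Gamma\subset\mathrm{Gal}(\mathbb{EK}/\mathbb K)$, where automorphisms are restricted to $\mathbb E$. This holds for the quadratic extension $\mathbb F(\mathrm j)$. Assume it for $\mathbb K$, and let $\mathbb K'$ be the next field.

The group $H=\mathrm{Gal}(\mathbb{EK}'/\mathbb K)^\infty$ maps onto $\Gamma$. Let $H'$ be its normal subgroup that fixes $\mathbb K'$ pointwise. On the $N$ pairs, $H'$ induces either the trivial group or $\mathrm{Alt}(N)$.

Suppose that it induces the trivial group. Then $H/H'=\mathrm{Gal}(\mathbb K'/\mathbb K)^\infty$ maps equivariantly onto $\mathrm{Alt}(N)$, and hence so does $\Lambda^\infty$. Here $c$ acts on $\mathrm{Alt}(N)$ through the permutation $\tau$ that it induces on the pairs. This permutation has exactly $r<N$ fixed points. Each case of Definition 2 is now impossible:

- In case (a), $\Lambda^\infty$ is trivial.
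- In case (b), $\tau\ne1$ would centralize $\mathrm{Alt}(N)$.
- In case (c), Lemma 4 gives $d\ge\delta(N,r)$.

So $H'$ induces $\mathrm{Alt}(N)$. Let $\Gamma'$ be its image in $\Gamma$, which is a normal subgroup. The kernel of the action of $\Gamma$ on the pairs is abelian, and together with $\Gamma'$ it generates $\Gamma$. Thus $\Gamma/\Gamma'$ is abelian. Since $\Gamma$ is perfect, $\Gamma'=\Gamma$, which proves the claim for $\mathbb K'$.

If the last field contained the gain, it would contain the coefficients of $\chi$. Then $\Gamma$ would preserve the set of $N$ modes, contrary to its transitivity on the $2N$ roots. ∎

The following test for nondegeneracy will be used twice.

**Lemma 6.** *Suppose that $\pi$ has $2N$ distinct nonzero roots and that its Galois group induces $\mathrm{Sym}(N)$ on the pairs. If some element of this group fixes one root and interchanges the two roots of another pair, then $\pi$ is nondegenerate.*

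*Proof.* The group $\Gamma$ induces $\mathrm{Alt}(N)$ on the pairs. If it were intransitive on the roots, it would have two orbits, each containing one root of every pair. Since $\Gamma$ is normal, the given element permutes these two orbits. It would have to both preserve and interchange them. ∎

## 5 Applications to the Three Classes of Systems

### 5.1 Exact Procedures

Let $J_N$ have ones on the first superdiagonal and zeros elsewhere, and consider
$$A=I_N+J_N,\qquad B=e_N,\qquad Q=\mathrm{diag}(q_0,\dots,q_{N-1}),\qquad R=1. \tag{8}$$
Here $a=(z-1)^N$ and $b_i=(z-1)^{i-1}$. By (3), the determinant (2) is
$$\pi_0(z)=t^N+q_{N-1}t^{N-1}+\dots+q_0,\qquad t=2-z-1/z. \tag{9}$$
If (8) is used as an antilinear system, with $A_2=A$ and $B_2=B$, its real representation is the direct sum of $(A,B)$ and $(-A,-B)$. In that case
$$\pi(z^2)=\pi_0(z)\pi_0(-z), \tag{10}$$
so the roots of $\pi$ are the squares of those of $\pi_0$.

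**Proposition 3.** *In each class with $N\ge5$, if the coordinates of $X$ are algebraically independent over a countable field $\mathbf k\subset\mathbf R$, then $\pi$ is nondegenerate over $\mathbf k(X)$.*

*Proof.* We use the specialization theorem [10, Chapter VII, §2]. If a monic polynomial over an integrally closed domain has separable reduction modulo a prime ideal, then the Galois group of the reduction embeds in the original Galois group. The corresponding bijection of roots comes from a ring homomorphism, so it respects reciprocal pairs.

It is therefore enough to find in each class one real point $X_0$, not necessarily admissible, with $R=I$ and $\pi$ nondegenerate over $\mathbf k(X_0)$. Additional inputs are given zero columns.

Choose $\lambda_1,\dots,\lambda_N\in(0,1)$ algebraically independent over $\mathbf k$. Define $q_i>0$ by setting (9) equal to $\prod_i(t-2+\lambda_i+1/\lambda_i)$. Permuting or inverting the $\lambda_i$ gives automorphisms of $\mathbf k(\lambda)$ over $\mathbf k(q)$. By Lemma 6, $\pi_0$ is nondegenerate over $\mathbf k(q)$. This settles class (D) with $\ell=0$.

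For class (A), use (10). The numbers $\lambda_i^{\pm2}$ are distinct, so the permutation group is unchanged.

For class (G), scale the states of (8) by the numbers $\sqrt{q_i}$ to make $Q=I_{2n}$. The result is the real representation of a problem in this class. Its data generate an abelian extension of $\mathbf k(q)$, which leaves $\Gamma$ unchanged.

For class (D) with $\ell\ge1$, take $V=[I_\ell,0]$ and
$$\begin{aligned}\xi_i(k+1)&=\xi_i(k)+\xi_{i+1}(k-1),&&1\le i<\ell,\\ \xi_i(k+1)&=\xi_i(k)+\xi_{i+1}(k),&&\ell\le i<n,\\ \xi_n(k+1)&=\xi_n(k)-\alpha\xi_1(k)-\beta\xi_1(k-1)+v_1(k).\end{aligned} \tag{11}$$
Then
$$a=z^\ell(z-1)^n+\alpha z+\beta,\qquad b_i=z^{\min(i,\ell)}(z-1)^{i-1}\quad(i\le n).$$
The coefficient of $z^N$ in $a^\sim a$ is $\beta$, and that of $z^{N-1}$ is $\alpha-n\beta$ plus an integer constant. Choose $\alpha,\beta\in\mathbf k(q)$ so that these agree with the coefficients of $\pi_0$.

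For $k\le i\le n$, the highest power in $b_k^\sim b_i+b_i^\sim b_k$ is $i-1+\min(i,\ell)-\min(k,\ell)$. The choices $i=k$, and $i=n$ with $k\le\ell$, give every value from $0$ to $N-2$. Hence a symmetric $Q_0$ over $\mathbf k(q)$ can be chosen so that (3) equals $\pi_0$. The data then generate exactly $\mathbf k(q)$. ∎

Item 2 of Theorem 1 is vacuous for $N\le4$. For $N\ge5$ it follows from Lemma 5 and Propositions 2 and 3. The excluded data lie on countably many algebraic hypersurfaces, and so have measure zero.

The set $\mathcal X_r$ is open because the modes vary continuously and simple real roots of a real polynomial remain real. To see that it is nonempty, take a stable system with zero input matrix, so that the optimal closed loop is the open loop. In classes (G), (A) and (D) with $\ell=0$, a real block diagonal state matrix gives distinct nonzero modes with exactly $r$ real. For $\ell\ge1$, the augmented system (11) is controllable when $\beta\ne0$, since $b_1=z$ and $a$ are coprime. We assign the required modes by state feedback and then set the input matrix to zero.

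**Remark 1.** Complex coefficients are essential for the halving when $r=0$. A real Riccati equation of order $d<N$ is solved by the roots of a real polynomial of degree at most $d$ and by square roots. The Galois group of that polynomial has order less than $N!/2$, so the proof of Proposition 2 still applies. Thus, with real Riccati equations only, order $N$ is necessary for almost all data with $N\ge5$ and $r<N$.

### 5.2 Approximate Procedures

We use the following fact [7, §5.2]. For a finite Galois extension of valued fields with residue characteristic zero, the residue extension is finite and Galois. Moreover, the group of automorphisms that preserve the valuation ring maps onto the Galois group of the residue extension.

*Proof of Item 3 of Theorem 1.* Suppose that the claim fails. Then, for some $d<\delta(N,r)$, there are procedures $\mathcal P_\nu$ of order at most $d$ and length at most $L$, with error at most $1/\nu$ on $\mathcal U$. Apart from their constants there are only finitely many such procedures. After passing to a subsequence, we may assume that they differ only in their vectors of constants $\theta_\nu$.

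Fix a nonprincipal ultrafilter, let ${}^*\mathbf C$ be the corresponding ultrapower of $\mathbf C$, and let $\theta$ be the class of $(\theta_\nu)$. The bounded elements of ${}^*\mathbf C$ form a conjugation-invariant valuation ring. Its residue map is the limit along the ultrafilter, which commutes with conjugation. For a subfield $\mathbb M$, denote the residue field by $\overline{\mathbb M}\subset\mathbf C$.

The field $\mathbf k=\overline{\mathbf Q(\theta)}$ is a countable subfield of $\mathbf R$. Choose $X\in\mathcal U$ with coordinates algebraically independent over $\mathbf k$, and put $\mathbb M_0=\mathbf Q(\theta,X,\mathrm j)$. If a nonzero polynomial over $\mathbf Q(\theta)$ is divided by a coefficient of largest modulus, its value at $X$ has a nonzero limit in $\mathbf k[X]$. Applying this to numerators and denominators of real and imaginary parts gives
$$\overline{\mathbb M}_0=\mathbf k(X,\mathrm j).$$

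Run the procedures at $X$. For all $\nu$ in a member of the ultrafilter, they follow the same path. In the proof of Lemma 5, the output of each operation is given by one of finitely many rational formulas in earlier numbers and the roots of $h$. We may assume that these formulas also agree. We obtain a tower
$$\mathbb M_0\subset\dots\subset\mathbb M_s\subset{}^*\mathbf C$$
of conjugation-invariant splitting fields, whose successive Galois groups satisfy (a), (b) or (c) of Definition 2. The class of the outputs has entries in $\mathbb M_s$. Its limit is the exact optimal gain, which therefore has entries in $\overline{\mathbb M}_s$.

In each of these Galois groups, the subgroup preserving the valuation ring is invariant under $c$ and satisfies the same condition (a), (b) or (c). It maps equivariantly onto the Galois group of the residue extension. Hence the fields $\overline{\mathbb M}_i$ form a tower of $d$-steps over $\mathbf k(X,\mathrm j)$. This contradicts Propositions 2 and 3. ∎

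### 5.3 An Illustrative Example

We finally give examples with integer data. For $n\ge5$, let $p\ge5$ be a prime such that
$$\gcd(p-2,n)=1,\qquad p\nmid n^n-2^n(n-1)^{n-1}. \tag{12}$$
Every sufficiently large prime $p\equiv1\pmod n$ will do. Define positive integers $q_i$ by
$$g(t)=(t+1)^n+(p-2)(t+1)+1=t^n+\sum_{i<n}q_it^i.$$

**Proposition 4.** *Consider the antilinear system with $A_2=I_n+J_n$, $B_2=e_n$, $Q=\mathrm{diag}(q_0,\dots,q_{n-1})$ and $R=1$. The least order of a procedure with rational constants that returns its optimal gain is $n$.*

*Proof.* The real representation is controllable, so the data are admissible. By (9), $\pi_0=g(t)$. Put $h(y)=y^n+(p-2)y+1$.

By Rouché's theorem, $h$ has one root inside the unit circle and all others outside. A nonconstant monic integer factor of $h$ has constant term $\pm1$, so it must contain the inner root. Hence $h$ is irreducible. Osada's theorem [13] states that an irreducible integer trinomial $y^n+\alpha y+\beta$ with $\gcd((n-1)\alpha,n\beta)=1$ has Galois group $\mathrm{Sym}(n)$. By (12), this applies to $h$, and hence to $g$.

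Modulo $p$, the discriminant of $g$ is $\pm(n^n-2^n(n-1)^{n-1})\ne0$. So the roots $t_i$ of $g$ lie in the maximal unramified extension $\mathbf Q_p^{\mathrm{ur}}$ and have distinct residues. Since $g(0)=p$, one of them has valuation one. The pair of roots of $\pi_0$ above $t_i$ has discriminant $t_i(t_i-4)$. This has valuation one for that index. For at least $n-2$ indices it is a unit, and thus a square in $\mathbf Q_p^{\mathrm{ur}}$. The nontrivial automorphism of $\mathbf Q_p^{\mathrm{ur}}(\sqrt p)$ over $\mathbf Q_p^{\mathrm{ur}}$ therefore interchanges the roots of one pair and fixes those of another. By Lemma 6, $\pi_0$ is nondegenerate over $\mathbf Q$.

No two roots of $\pi_0$ are opposite. Otherwise irreducibility would give $\pi_0(-z)=\pm\pi_0(z)$, contrary to $g(4)>g(0)>0$. In particular, no root is purely imaginary. By (10), $\pi$ is nondegenerate, and $r$ equals the number of real roots of $h$.

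For odd $n$, $h$ is increasing and $r=1$. For even $n$, $h$ is convex with $h(-1)<0$, and $r=2$. In both cases $\delta(n,r)=n$. The result follows from Lemma 5 and Propositions 1 and 2. ∎

The choice $n=p=5$ gives
$$x(k+1)=(I_5+J_5)x^{\#}(k)+e_5u^{\#}(k),\qquad Q=\mathrm{diag}(5,8,10,10,5),\qquad R=1.$$
The state matrix is already in Jordan form and the weights are diagonal. Nevertheless, the fifth order Riccati equation of [16] cannot be replaced here by any finite combination of arithmetic operations, radicals, Hermitian eigenvalue problems and smaller Riccati equations.

## 6 Conclusion

We have determined, for almost all data, the least order of the Riccati equations needed by a finite procedure to solve the LQR problem for complex-valued, antilinear and one step time-delay systems. For $N\ge5$, the orders $2n$ and $n$ obtained in [16] are optimal in the worst case. They can be halved when the modes are distinct and nonreal, and a real equation of order $n$ always suffices for antilinear systems. The lower bounds persist for arbitrarily accurate approximation by procedures of bounded length, but they do not restrict iterations whose length grows with the accuracy. The reductions pass through polynomial coefficients, and we make no claim about their numerical stability.
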